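\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Fv}{\mathcal{F}_{vol}}
\newcommand{\Fs}{\mathcal{F}_{sur}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title{On Shape Calculus for Linear Elasticity at Low Regularity:\\
Material Derivatives on $C^1$ Domains and\\ Local Gradient Flows of $C^{1,\alpha}$ Shapes}
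\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the shape dependence of stress in three-dimensional isotropic linear elasticity, for bodies whose clamped and loaded boundary parts do not meet. Bittner obtained material derivatives in H\"older spaces, and with them shape derivatives of reliability functionals, for domains and velocity fields of class $C^3$.

We prove that on every $C^1$ domain the boundary stress is Fr\'echet differentiable in $L^p$, for each finite $p$, with respect to Lipschitz deformations. The volume load has to be H\"older continuous and the surface load $C^1$. On a Lipschitz domain the same holds for some $p>2$. Hence volume and surface stress functionals are shape differentiable on $C^1$ domains whenever the integrands are $C^1$ with derivatives of polynomial growth. Bittner's H\"older theorem is extended to domains and velocities of class $C^{k,\alpha}$, for all $k\ge1$ and $0<\alpha<1$.

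If loads and integrands are of class $C^{k+2}$, we show that the $H^1(\Gamma)$ shape gradient is of class $C^{k,\alpha}$, like the shape itself. Its flow exists locally in time, is unique and preserves the regularity of the shape, and its life span does not depend on the H\"older class in which it is solved. This answers Bittner's question on the existence of descent flows.
\end{abstract}

\section*{Introduction}

In 1954 two Comet airliners broke up in flight. The inquiry traced the failure to fatigue cracks near the corners of openings in the fuselage. A small feature of a surface can thus decide the life of a structure. Probabilistic fatigue models express this by integrating a high power of the stress over the boundary $\Gamma$ of the component $\Omega$ \cite{GS}, and models for ceramics integrate such a power over the volume \cite{BGS}. These \emph{reliability functionals} are not defined on the energy space $H^1$, so the usual variational shape calculus does not apply to them.

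\subsection*{Historical background and recent development}

The classical way to differentiate a state with respect to the shape is to transport the equation to a fixed domain and to apply the implicit function theorem \cite{MS,HP}. In Schauder spaces, layer potentials even depend analytically on a $C^{1,\alpha}$ boundary; see \cite{LR,DLM}, and \cite{DR} for elasticity. The analytic dependence of singular integrals on a Lipschitz perturbation goes back to Calder\'on, Coifman, McIntosh and Meyer \cite{CMM,CM}. Recent work on Lipschitz surfaces proves shape holomorphy of boundary integral operators in $L^2$ \cite{DH} and in the energy trace spaces \cite{HDP}. These two settings do not control high powers of the boundary stress.

Shape gradient flows have been constructed by minimizing movements for spectral problems \cite{BBS} and for regularized planar model problems \cite{PS}. The $H^1$ gradient flow of the length of a curve has been solved as an ordinary differential equation in a Banach space \cite{SWW}. In the numerical analysis of PDE constrained flows, a regular exact solution is commonly a hypothesis, see e.g.\ \cite{GMZ}.

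\subsection*{Motivation}

Our starting point is Bittner's thesis \cite{Bit}. Its main theorem \cite[Sec.~6.3]{Bit} assumes $k\ge2$, a domain and a velocity field of class $C^{k+1}$, a volume load $f\in C^{k-1,\beta}$ and a surface load $g\in C^{k,\beta}$. It states that the transported displacement is continuously differentiable in $C^{k,\alpha}$ for $\alpha<\beta$, with derivative in $C^{k,\beta}$. This gives shape differentiability of the reliability functionals on $C^3$ domains. The gradient of the fatigue functional is computed there on $C^4$ domains.

Three questions are left open in \cite[Ch.~8]{Bit}. Can the regularity be lowered, for instance to $C^2$? Can domain, velocity and state be taken in one and the same H\"older class? Does the descent direction given by the vector valued $H^1(\Gamma)$ product generate a flow? We answer all three positively, and we do so for shapes that need not have a curvature.

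\subsection*{Outline and contributions}

\noindent\textsf{Section 1} fixes the setting. As in \cite{Bit}, the clamped and the loaded boundary have positive distance.

\medskip\noindent\textsf{Section 2} treats Lipschitz deformations, with $f\in C^{0,\beta}$ and $g\in C^1$.
\begin{itemize}
\item On a $C^1$ domain the full displacement gradient has a Fr\'echet material derivative in $L^p(\Omega)$ and in $L^p(\Gamma)$, for every $p<\infty$. On a Lipschitz domain this holds for some $p>2$. Smoother loads give higher derivatives (Theorem~\ref{thm:lip}).
\item For the usual material parameters, both reliability functionals are shape differentiable on every $C^1$ domain (Corollary~\ref{cor:rel}).
\end{itemize}

\noindent\textsf{Section 3} extends the main theorem of \cite{Bit} to domains and velocities of class $C^{k,\beta}$ with $k\ge1$, under the same assumptions on the loads (Theorem~\ref{thm:holder}, Corollary~\ref{cor:speed}). This step follows the classical method.

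\medskip\noindent\textsf{Sections 4 and 5} concern $C^{k,\alpha}$ domains, $k\ge1$, with loads and integrands of class $C^{k+2}$.
\begin{itemize}
\item The shape derivative equals $\int_\Gamma \Sigma_1:D_\Gamma V+\Sigma_0\cdot V\,dS$, with densities in $C^{k-1,\alpha}(\Gamma)$ that are locally Lipschitz functions of the shape (Theorem~\ref{thm:rep}).
\item The $H^1(\Gamma)$ gradient flow has a unique maximal solution in $C^{k,\alpha}$. It can stop at a finite time only if the embedding degenerates or blows up in every $C^{1,\beta}$ norm (Theorem~\ref{thm:flow}).
\end{itemize}

\noindent The main contributions are Theorems \ref{thm:lip}, \ref{thm:rep} and \ref{thm:flow}. We know of no earlier result of either kind for boundary stress functionals. The tools from harmonic analysis and elliptic theory are classical and are credited where they are used.

\section{Linear Elasticity and Reliability Functionals}

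\subsection{The state equation on transformed domains}

Let $\Omega\subset\R^3$ be a bounded connected Lipschitz domain, in the sense of local graphs, with boundary $\Gamma$ and outward normal $n$. Let $\Gamma_D\ne\emptyset$ and $\Gamma_N=\Gamma\setminus\Gamma_D$ be unions of components of $\Gamma$. For Lam\'e constants $\lambda,\mu>0$ put
\[
M^\sigma=\lambda\tr(M)I+\mu(M+M^\top),\qquad \sigma(u)=(Du)^\sigma,\qquad
A(\xi)=\mu(\xi\cdot\xi)I+(\lambda+\mu)\xi\xi^\top .
\]
Then $(a\xi^\top)^\sigma\xi=A(\xi)a$, and $A(\xi)$ is invertible for $\xi\in\R^3\setminus\{0\}$. The loads $f,g$ are compactly supported fields on $\R^3$. The state is the unique weak solution in $H^1_D=\{v\in H^1(\Omega):v|_{\Gamma_D}=0\}$ of
\begin{equation}\label{eq:P}
-\Div\sigma(u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\qquad \sigma(u)n=g\ \text{ on }\Gamma_N .
\end{equation}
Target spaces of vector and matrix fields are omitted. We write $D_\Gamma v=Dv(I-nn^\top)$ for the tangential Jacobian, which depends only on $v|_\Gamma$, and $d(x)=\dist(x,\Gamma)$.

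For small $\theta\in W^{1,\infty}(\R^3)$ let $T=T_\theta=\id+\theta$ and $\Omega_\theta=T(\Omega)$. This is again a Lipschitz domain: the first two components of $y\mapsto T(y,h(y))$ form a bi-Lipschitz map of $\R^2$, so $T$ maps a Lipschitz graph to a Lipschitz graph. Let $u_\theta$ be the state on $\Omega_\theta$, clamped on $T(\Gamma_D)$, and let $u^\theta=u_\theta\circ T$. The derivative of $\theta\mapsto u^\theta$ is the \emph{material derivative}. Put
\begin{gather*}
\nu_\theta=\cof(I+D_\Gamma\theta)\,n,\qquad \omega_\theta=|\nu_\theta|,\\
\CC_\theta M=\det(DT)\,(M\,DT^{-1})^\sigma DT^{-\top},\qquad
B_\theta(v,z)=\int_\Omega \CC_\theta Dv:Dz\,dx .
\end{gather*}
Here $DT^{-1}$ is the inverse matrix, $\omega_\theta$ is the surface Jacobian, and $\nu_\theta/\omega_\theta$ is the transported normal. The form $B_\theta$ is symmetric.

The volume load can be removed once and for all. Let
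\[
E(z)=\frac1{8\pi\mu(\lambda+2\mu)}\Big(\frac{\lambda+3\mu}{|z|}\,I+(\lambda+\mu)\frac{zz^\top}{|z|^3}\Big)
\]
be the Kelvin matrix and $u_f=E*f$. Then $-\Div\sigma(u_f)=f$, and $f\in C^{j,\beta}$ with $0<\beta<1$ implies $u_f\in C^{j+2,\beta}$. Set
\begin{equation}\label{eq:data}
a_\theta=-u_f\circ T,\qquad b_\theta=\omega_\theta\, g\circ T-(\sigma(u_f)\circ T)\nu_\theta .
\end{equation}
By a change of variables, $w^\theta=u^\theta+a_\theta$ is characterized by
\begin{equation}\label{eq:w}
w^\theta-a_\theta\in H^1_D,\qquad B_\theta(w^\theta,z)=\int_{\Gamma_N}b_\theta\cdot z\,dS\quad\text{for all }z\in H^1_D .
\end{equation}

\subsection{Local cost functionals}

We consider
\[
J(\Omega)=\int_\Omega\Fv(x,u,Du)\,dx+\int_\Gamma\Fs(x,u,Du)\,dS ,
\]
where $Du$ on $\Gamma$ is the nontangential limit. We write $\mathcal J(\theta)=J(\Omega_\theta)$ and $dJ(\Omega)[V]=\mathcal J'(0)V$.

The examples of \cite[Ch.~1]{Bit} depend only on $\sigma=\sigma(u)$ and contain a Weibull modulus $m>0$. The ceramic functional $J^{\rm cer}$ has the volume integrand
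\[
\mathcal F^{\rm cer}(\sigma)=c_0\int_{\mathbb S^2}\max\{e\cdot\sigma e,0\}^m\,dS(e).
\]
The low cycle fatigue functional $J^{\rm lcf}$ has the surface integrand $\mathcal F^{\rm lcf}(\sigma)=\varphi(\sigma_v)$. Here the von Mises stress $\sigma_v$ is a multiple of the Euclidean norm of the trace free part of $\sigma$, $\varphi(0)=0$, and
\begin{gather*}
\varphi=(CMB^{-1}\circ RO\circ SD^{-1})^{-m}\quad\text{on }(0,\infty),\\
SD(x)=(x^2+c_1x^{1+1/\hat n})^{1/2},\qquad RO(x)=c_2x+c_3x^{1/\hat n},\qquad CMB(x)=c_4x^{\mathsf b}+c_5x^{\mathsf c},
\end{gather*}
with $c_i>0$, $0<\hat n<1$ and $\mathsf c<\mathsf b<0$.

\begin{lem}\label{lem:F}
Let $r\in\mathbb N$. If $r<m$, then $\mathcal F^{\rm cer}\in C^r$. If $r<m/|\mathsf b|$, then $\mathcal F^{\rm lcf}\in C^r$. In both cases the derivatives up to order $r$ grow at most polynomially.
\end{lem}

\begin{proof}
For $\mathcal F^{\rm cer}$ differentiate under the integral. For $\mathcal F^{\rm lcf}$ consider the smooth bijections $\psi$ of $(0,\infty)$ for which $t\mapsto\log\psi(e^t)$ has bounded derivatives of all positive orders and a first derivative bounded away from zero. This class contains $SD$, $RO$ and $CMB$, and it is closed under composition, inversion and nonzero powers. So it contains $\varphi$. Hence $\varphi$ grows polynomially and $|\varphi^{(j)}(x)|\le C_jx^{-j}\varphi(x)$, which gives $|D^j\mathcal F^{\rm lcf}|\le C_j\sigma_v^{-j}\varphi(\sigma_v)$ where $\sigma_v>0$.

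As $x\to0$ we have $RO(SD^{-1}(x))=O(x)$. Since $CMB(y)\ge c_4y^{\mathsf b}$, it follows that $\varphi(x)=O(x^{m/|\mathsf b|})$. Thus all derivatives of order at most $r$ extend continuously by zero to $\{\sigma_v=0\}$.
\end{proof}

The values $m=2$ and $\mathsf b=-0.07$ used for fatigue in \cite{Bit} allow $r\le28$. For ceramics one typically has $m\ge5$.

\section{Material Derivatives on Lipschitz and $C^1$ Domains}

\subsection{Preliminaries: layer potentials}

Let $S\psi(x)=\int_\Gamma E(x-y)\psi(y)\,dS(y)$, and let $DE(z)\psi$ denote the Jacobian of $z\mapsto E(z)\psi$. We use the following known results, where $1<p<\infty$.

\begin{itemize}
\item[\textbf{(L1)}] \cite{CMM,CDM}, see also \cite[Sec.~1]{MT}. Let $\Lambda:\R^2\to\R^N$ be Lipschitz and let $K\in C^\infty(\R^N)$ be odd. The operators
\[
\psi\mapsto\int_{|x-y|>\varepsilon}K\Big(\frac{\Lambda(x)-\Lambda(y)}{|x-y|}\Big)\frac{\psi(y)}{|x-y|^2}\,dy
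\]
are bounded on $L^p(\R^2)$ by a constant depending only on $p$, $K$ and a bound for $\Lip\Lambda$. As $\varepsilon\to0$ the integrals converge a.e.\ and in $L^p$.

\item[\textbf{(L2)}] \cite{DKV}. On a Lipschitz boundary, $S:L^p(\Gamma)\to W^{1,p}(\Gamma)$ is bounded. The interior $(+)$ and exterior $(-)$ nontangential limits of $DS\psi$ exist a.e.\ and equal
\[
\pm\tfrac12(A(n)^{-1}\psi)n^\top+\mathrm{p.v.}\!\int_\Gamma DE(\cdot-y)\psi(y)\,dS(y).
\]
Their tangential part is $D_\Gamma S\psi$. For $p\ge2$, Green's formula holds with these boundary values.

\item[\textbf{(L3)}] \cite{DKV}. On a compact connected Lipschitz boundary, $S:L^2\to W^{1,2}$ and the two traction operators $\psi\mapsto\sigma(S\psi)_\pm n$ on $L^2$ are Fredholm of index zero.
\end{itemize}

For small $\theta$ and $\psi\in L^p(\Gamma)$ define
\begin{align*}
\mathcal S_\theta\psi(x)&=\int_\Gamma E(Tx-Ty)\psi(y)\,dS(y), &&x\in\Ob,\\
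\mathcal D_\theta\psi(x)&=\tfrac12(A(\nu_\theta)^{-1}\psi)\nu_\theta^\top+\mathrm{p.v.}\!\int_\Gamma DE(Tx-Ty)\psi(y)\,dS(y), &&x\in\Gamma .
\end{align*}
By (L2) on $\Omega_\theta$, these are the pull-backs of the single layer with density $(\psi/\omega_\theta)\circ T^{-1}$ and of the interior limit of its Jacobian.

\subsection{Dependence on the deformation and invertibility}

The next lemma is an instance of the principle of analytic dependence in \cite{CM}.

\begin{lem}\label{lem:analytic}
The following maps are real analytic near $0\in W^{1,\infty}(\R^3)$.
\begin{itemize}
\item[i)] $\theta\mapsto\mathcal D_\theta\in\mathcal L(L^p(\Gamma))$, for $1<p<\infty$. Here $\Gamma$ may also be a plane.
\item[ii)] $\theta\mapsto\mathcal S_\theta\in\mathcal L\big(L^p(\Gamma),C(\Ob)\cap W^{1,p}(\Omega)\big)$, for $2<p<\infty$.
\end{itemize}
\end{lem}

\begin{proof}
Allow complex $\theta$ with $\Lip\theta<1/4$. Then $z=Tx-Ty$ satisfies $|z|\le\frac54|x-y|$ and $\operatorname{Re}z\cdot z\ge\frac7{16}|x-y|^2$. Replacing $|z|$ by $(z\cdot z)^{1/2}$ extends $E$ and $DE$ holomorphically to the cone $\{\operatorname{Re}z\cdot z>0\}\subset\mathbb C^3$, with the same parity and homogeneity. A bounded family of operators is holomorphic if it is weakly holomorphic on complex lines, and this may be tested on dense, respectively norming, sets. So the point is to prove uniform bounds.

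i) The jump term is an analytic function of $D_\Gamma\theta\in L^\infty(\Gamma)$. After a partition of unity, the integral consists of terms with bounded holomorphic kernels and terms in which $x$ and $y$ lie on the graph of one Lipschitz function $h$. For the latter put $\Lambda(x)=T(x,h(x))$, $x\in\R^2$. The quotients $(\Lambda(x)-\Lambda(y))/|x-y|$ stay in a fixed compact symmetric subset of the cone. On this set $DE$ agrees with an odd smooth function on $\mathbb C^3=\R^6$. By (L1) the operators truncated at $|x-y|>\varepsilon$ are uniformly bounded and converge strongly. They are holomorphic in $\theta$, and by Vitali's theorem so is their limit.

For real $\theta$, the principal value in (L2) uses the truncation $|\Lambda(x)-\Lambda(y)|>\varepsilon$ instead. The two truncations differ by an integral over a region where $|x-y|\simeq\varepsilon$. Let $x$ be a Lebesgue point of the density at which $\Lambda$ has a differential $L$. After rescaling, the difference tends to
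\[
\int_{\R^2} DE(Lz)\big(1_{|z|>1}-1_{|Lz|>1}\big)\,dz
\]
applied to the density at $x$. This vanishes because the integrand is odd.

ii) The kernel is bounded by $C|x-y|^{-1}$, which is bounded in $L^s(\Gamma)$ uniformly in $x$ for each $s<2$. Since $p>2$, this gives the bound in $C(\Ob)$. The $x$-derivative of the kernel is bounded by $C|x-y|^{-2}$, and $\int_\Gamma|x-y|^{-2}dS(y)\le C(1+|\log d(x)|)$. By H\"older's inequality,
\[
\int_\Omega|D\mathcal S_\theta\psi|^p\,dx\le C\int_\Gamma|\psi(y)|^p\int_\Omega\frac{(1+|\log d(x)|)^{p-1}}{|x-y|^2}\,dx\,dS(y).
\]
The inner integral is bounded in $y$, by H\"older's inequality with exponents $5$ and $5/4$.
\end{proof}

The boundary conditions in \eqref{eq:P} correspond to the operator
\[
\mathcal A_\theta:L^p(\Gamma)\to Z^p:=W^{1,p}(\Gamma_D)\times L^p(\Gamma_N),\qquad
\mathcal A_\theta\psi=\big(\mathcal S_\theta\psi|_{\Gamma_D},\,(\mathcal D_\theta\psi)^\sigma\nu_\theta|_{\Gamma_N}\big).
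\]
Since $D_\Gamma\mathcal S_\theta\psi=(\mathcal D_\theta\psi)D_\Gamma T$, it is analytic in $\theta$ for $p>2$.

Solvability for all $p$ on $C^1$ domains goes back to \cite{FJR} for the Laplacian; see \cite{HMT} for extensions to systems. The singular integral in the elastic traction is not compact even on smooth boundaries, so we give a direct proof by comparison with the plane.

\begin{prop}\label{prop:inv}
There is $p_\Omega\in(2,\infty]$ such that $\mathcal A_0:L^p(\Gamma)\to Z^p$ is an isomorphism for $2\le p<p_\Omega$. If $\Omega$ is of class $C^1$, one can take $p_\Omega=\infty$.
\end{prop}

\begin{proof}
(Step 1) Let $p=2$. Different components of $\Gamma$ interact through compact operators, so $\mathcal A_0$ is Fredholm of index zero by (L3). Suppose that $\mathcal A_0\psi=0$ and put $v=S\psi$. Uniqueness for \eqref{eq:P} gives $v=0$ in $\Omega$, hence on $\Gamma$. Green's formula on both sides and the decay of $v$ give
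\[
\int_{\R^3}\sigma(v):Dv\,dx=\int_\Gamma\psi\cdot v\,dS=0 .
\]
So $\sigma(v)=0$, and the jump $\psi$ of the traction vanishes. Thus $\mathcal A_0$ is invertible for $p=2$. The spaces $L^p(\Gamma)$ and $Z^p$, $1<p<\infty$, are complex interpolation scales. By Shneiberg's theorem \cite{Shn}, the set of $p$ for which $\mathcal A_0$ is invertible is therefore open. This gives $p_\Omega>2$.

(Step 2) Consider the plane $x_3=0$ with normal $e_3$, deformed by $\theta=h(x_1,x_2)e_3$. Let $\mathcal B_h$ be either of the operators $\psi\mapsto(\mathcal D_\theta\psi)D_\Gamma T$ and $\psi\mapsto(\mathcal D_\theta\psi)^\sigma\nu_\theta$. With $\varkappa=\frac{\lambda+\mu}{\lambda+2\mu}\in(0,1)$ we have
\[
\widehat E(\zeta)=\frac1{\mu|\zeta|^2}\Big(I-\varkappa\frac{\zeta\zeta^\top}{|\zeta|^2}\Big).
\]
Integration in $\zeta_3$ shows that the two operators $\mathcal B_0$ are the Fourier multipliers
\[
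\hat\psi\mapsto\frac{i}{2\mu}\Big(I-\frac\varkappa2(ee^\top+e_3e_3^\top)\Big)\hat\psi\,e^\top,\qquad
\hat\psi\mapsto\frac12\Big(I+i(1-\varkappa)(ee_3^\top-e_3e^\top)\Big)\hat\psi ,
\]
where $e=(\xi/|\xi|,0)$ and $\xi\in\R^2\setminus\{0\}$. The matrices in brackets have the eigenvalues $1,\,1-\varkappa/2$ and $1,\,\varkappa,\,2-\varkappa$, respectively. By Mikhlin's theorem, $\mathcal B_0$ has a left inverse $\mathcal N$ that is bounded on every $L^s(\R^2)$, $1<s<\infty$.

Fix $p\in(2,\infty)$. By Lemma~\ref{lem:analytic} there is $\delta>0$ such that $I-\mathcal N\mathcal B_h$ has norm at most $1/2$ on both $L^2$ and $L^p$ if $\norm h_{W^{1,\infty}}\le\delta$. For such $h$ the Neumann series gives
\begin{equation}\label{eq:boot}
\psi\in L^2,\quad \mathcal B_h\psi\in L^p\quad\Longrightarrow\quad\psi\in L^p .
\end{equation}

(Step 3) Let $\Omega$ be $C^1$. By Step 1 it suffices to show that $\psi\in L^2$ and $\mathcal A_0\psi\in Z^p$ imply $\psi\in L^p$. Near any of its points, $\Gamma$ is a graph over the tangent plane. After cutting off the graph function on a small disc, a smaller patch of $\Gamma$ lies on the graph of some $h$ with $\norm h_{W^{1,\infty}}\le\delta$. Let $\chi$ be a Lipschitz function with compact support in this patch. Transport the measure $\chi\psi\,dS$ to the plane, and call its density $\psi_1$. Choose the operator $\mathcal B_h$ that belongs to the boundary condition on the patch.

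On the patch, $\mathcal B_h\psi_1$ is, up to bounded factors, the sum of two terms. The first is $\chi$ times the given traction or tangential derivative, which is in $L^p$. The second is a commutator with $\chi$ applied to $\psi$. Its kernel is $O(|x-y|^{-1})$, so it maps $L^2(\Gamma)$ to $L^p(\Gamma)$ by Young's inequality. Off the patch, $|\mathcal B_h\psi_1(x)|\le C(1+|x|)^{-2}$. Hence \eqref{eq:boot} gives $\chi\psi\in L^p$, and a partition of unity finishes the proof.
\end{proof}

\subsection{Existence of material and shape derivatives}

\begin{thm}[Material Derivatives of the Boundary Stress]\label{thm:lip}
Let $\Omega$ be a Lipschitz domain and $2<p<p_\Omega$; for a $C^1$ domain every $p\in(2,\infty)$ is allowed. Let $r\ge1$, $f\in C^{r-1,\beta}$ for some $\beta\in(0,1)$, and $g\in C^r$. Then there is a neighborhood $U$ of $0$ in $W^{1,\infty}(\R^3)$ with the following properties.
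\begin{itemize}
\item[i)] For $\theta\in U$, $Du_\theta$ has nontangential limits a.e.\ on $\partial\Omega_\theta$, and the map
\[
U\to\big(C(\Ob)\cap W^{1,p}(\Omega)\big)\times L^p(\Gamma),\qquad
\theta\mapsto\big(u^\theta,\ (Du_\theta)\circ T_\theta|_\Gamma\big)
\]
is $r$ times continuously Fr\'echet differentiable.
\item[ii)] Suppose that $r<p$ and that $\mathcal F=\Fv$ and $\mathcal F=\Fs$ are $C^r$ functions with
\[
|\partial_{(x,u)}^i\partial_M^j\mathcal F(x,u,M)|\le C(1+|M|)^{p-j}\qquad(i+j\le r),
\]
locally uniformly in $(x,u)$. Then $\mathcal J\in C^r(U)$.
\end{itemize}
\end{thm}

\begin{proof}
i) If $a\in C^r(\R^3)$, then $\theta\mapsto a\circ T_\theta\in C(\Ob)$ is of class $C^r$, by Taylor's formula. This applies to $u_f$, $Du_f$ and $g$. Since $Da_\theta=-(Du_f\circ T)DT$, and likewise for $D_\Gamma a_\theta$, the maps
\[
\theta\mapsto a_\theta\in W^{1,\infty}(\Omega),\qquad\theta\mapsto(a_\theta,b_\theta)\in Z^p
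\]
are $C^r$. By Lemma~\ref{lem:analytic} and Proposition~\ref{prop:inv}, $\mathcal A_\theta^{-1}$ exists and is analytic near $0$. So $\psi_\theta=\mathcal A_\theta^{-1}(a_\theta,b_\theta)$ is $C^r$ with values in $L^p(\Gamma)$. By Green's formula on $\Omega_\theta$, the field $\mathcal S_\theta\psi_\theta$ solves \eqref{eq:w}. Therefore
\[
u^\theta=\mathcal S_\theta\psi_\theta-a_\theta,\qquad (Du_\theta)\circ T|_\Gamma=\mathcal D_\theta\psi_\theta+Du_f\circ T ,
\]
and i) follows from Lemma~\ref{lem:analytic}.

ii) We have
\begin{equation}\label{eq:J}
\mathcal J(\theta)=\int_\Omega\det(DT)\,\Fv(T,u^\theta,Du^\theta DT^{-1})\,dx+\int_\Gamma\omega_\theta\,\Fs(T,u^\theta,(Du_\theta)\circ T)\,dS .
\end{equation}
By Vitali's convergence theorem, superposition with $\partial^i_{(x,u)}\partial^j_M\mathcal F$ is continuous from $L^\infty\times L^\infty\times L^p$ to $L^{p/(p-j)}$. Taylor's formula and H\"older's inequality then show that superposition with $\mathcal F$ is $C^r$ into $L^1$. The two Jacobians are analytic in $\theta$ with values in $L^\infty$. Now apply i) and the chain rule.
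\end{proof}

\begin{cor}\label{cor:rel}
Let $\Omega$ be of class $C^1$, and let $r$, $f$, $g$ be as in Theorem~\ref{thm:lip}. If $\Fv,\Fs\in C^r$ and their derivatives up to order $r$ grow at most polynomially in $M$, locally uniformly in $(x,u)$, then $\mathcal J$ is finite and of class $C^r$ near $0\in W^{1,\infty}(\R^3)$. This applies to $J^{\rm cer}$ if $r<m$, and to $J^{\rm lcf}$ if $r<m/|\mathsf b|$.
\end{cor}

\begin{proof}
Choose $p$ large in Theorem~\ref{thm:lip} and use Lemma~\ref{lem:F}.
\end{proof}

\section{Material Derivatives in H\"older Spaces}

From now on $k\ge1$, $0<\alpha<1$, and $\Omega$ is of class $C^{k,\alpha}$. Deformations are taken from the space $\Theta$ of fields on $\R^3$ with finite $C^{k,\alpha}$ norm.

\subsection{Schauder and Morrey estimates}

Consider the equation
\begin{equation}\label{eq:lin}
B_\theta(v,z)=\int_\Omega G:Dz+e\cdot z\,dx+\int_{\Gamma_N}b\cdot z\,dS .
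\end{equation}
We need two classical estimates for $\theta=0$, see \cite{ADN}, \cite[Sec.~6.4]{Mor} and \cite{ShenL}. They are local, and only one type of boundary condition occurs near each boundary point.

\begin{itemize}
\item[\textbf{(S1)}] Let $1\le j\le k$. If $G$, $e$ and $b$ are of class $C^{j-1,\alpha}$, then the solution $v\in H^1_D$ of \eqref{eq:lin}, with test functions in $H^1_D$, lies in $C^{j,\alpha}(\Ob)$. The solution operator is bounded.
\item[\textbf{(S2)}] Write $\Omega(x,\rho)=\Omega\cap B(x,\rho)$ for $x\in\Ob$. If $v\in H^1_D$ and $B_0(v,z)=0$ for all $z\in H^1_D$ that vanish outside $B(x,2\rho)$, then
\[
\sup_{\Omega(x,\rho)}|Dv|\le C\rho^{-3}\int_{\Omega(x,2\rho)}|Dv|\,dy .
\]
\end{itemize}
Estimate (S2) is usually stated for small $\rho$ and with an $L^2$ mean. The form above follows by covering and by the standard iteration over concentric balls.

The adjoint state will be one order less regular than the state. For $k=1$ its Dirichlet values are only in $C^{0,\alpha}(\Gamma)$, which is not contained in $H^{1/2}(\Gamma)$ if $\alpha\le1/2$. We therefore extend the H\"older scale downwards by a Morrey space with exponent close to $1$.

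\begin{defn}
Fix $1<q<\min\{2,1/(1-\alpha)\}$. Put $Y^j=C^{j,\alpha}(\Ob)$ for $j\ge0$, and let $Y^{-1}\subset L^q(\Omega)$ be the space with the norm
\[
\norm G_{Y^{-1}}=\sup_{x\in\Ob,\ \rho>0}\rho^{1-\alpha-3/q}\norm G_{L^q(\Omega(x,\rho))} .
\]
For $j\ge0$ let $X^j=\{v\in W^{1,q}(\Omega):Dv\in Y^{j-1}\}$, with its natural norm.
\end{defn}

Thus $X^j=C^{j,\alpha}(\Ob)$ for $j\ge1$, and $X^0\hookrightarrow C^{0,\alpha}(\Ob)$ by Morrey's Dirichlet growth theorem. Bounded functions belong to $Y^{-1}$ and act on it by multiplication. Moreover $d^{\alpha-1}\in Y^{-1}$, because $q(1-\alpha)<1$.

\begin{lem}\label{lem:R}
Let $0\le j\le k$. For $\theta$ near $0\in\Theta$ there are bounded linear operators
\[
R_\theta:Y^{j-1}\times C^{k-1,\alpha}(\Ob)\times C^{k-1,\alpha}(\Gamma_N)\to X^j ,
\]
analytic in $\theta$, such that $v=R_\theta(G,e,b)$ vanishes on $\Gamma_D$ and satisfies \eqref{eq:lin} for all $z\in C^1(\Ob)$ with $z|_{\Gamma_D}=0$. If $j\ge1$, then $v$ is the weak solution in $H^1_D$.
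\end{lem}

\begin{proof}
(Step 1) Let $\theta=0$. By (S1), only the case $j=0$, $e=0$, $b=0$ needs a proof. For $G\in L^2$ let $\Pi G=Dv$, where $v\in H^1_D$ is the weak solution. The operator $\Pi$ is bounded and self-adjoint on $L^2$, and $\Pi G$ satisfies the estimate in (S2) whenever $G=0$ on $\Omega(x,2\rho)$. An operator bounded on $L^2(\Omega)$ with this property is bounded on $L^s(\Omega)$ for all $2<s<\infty$ \cite[Thm.~3.3]{Shen}. By duality, $\Pi$ extends to $L^q$.

Approximation and Poincar\'e's inequality show that for $G\in L^q$ we still have $\Pi G=Dv$, where $v\in W^{1,q}$ vanishes on $\Gamma_D$ and solves \eqref{eq:lin}. By (S2) and approximation,
\begin{equation}\label{eq:off}
\sup_{\Omega(x,\rho)}|\Pi G|\le C\rho^{-3/q}\norm G_{L^q}\qquad\text{if }G=0\text{ on }\Omega(x,2\rho).
\end{equation}
We now argue as for singular integrals on Morrey spaces \cite{Pee}. Given $G\in Y^{-1}$, $x$ and $\rho$, let $G_0$ be the restriction of $G$ to $B(x,2\rho)$. For $i\ge1$ let $G_i$ be its restriction to $B(x,2^{i+1}\rho)\setminus B(x,2^i\rho)$. The $L^q$ bound for $G_0$ and \eqref{eq:off} for the other pieces give
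\[
\rho^{-3/q}\norm{\Pi G}_{L^q(\Omega(x,\rho))}\le C\sum_{i\ge0}(2^i\rho)^{-3/q}\norm{G_i}_{L^q}
\le C\rho^{\alpha-1}\norm G_{Y^{-1}}\sum_{i\ge0}2^{i(\alpha-1)} .
\]
Hence $\Pi$ is bounded on $Y^{-1}$. This defines $R_0$.

(Step 2) The tensor $\CC_\theta$ is analytic in $\theta$ with values in $C^{k-1,\alpha}(\Ob)$, and this algebra acts on $Y^{j-1}$ by multiplication. For small $\theta$ we solve
\[
v=R_0(G,e,b)+R_0\big((\CC_0-\CC_\theta)Dv,0,0\big)
\]
in $X^j$ by a Neumann series. This defines $R_\theta$.
\end{proof}

We also use two standard facts on composition, cf.\ \cite{LO}.

\begin{lem}\label{lem:comp}
\begin{itemize}
\item[i)] Let $0\le j\le k$, $\alpha\le\beta<1$ and $a\in C^{j+1,\beta}_{\rm loc}(\R^3)$. Then $\theta\mapsto a\circ T_\theta$ is locally Lipschitz from $\Theta$ to $C^{j,\alpha}(\Ob)$. It is of class $C^1$ if $\beta>\alpha$.
\item[ii)] Let $H$ be a $C^{k+1}$ function on an open set. Then $v\mapsto H\circ v$ is locally Lipschitz in $C^{k-1,\alpha}(\Ob)$ and in $C^{k-1,\alpha}(\Gamma)$, on the fields with values in that set.
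\end{itemize}
\end{lem}

\begin{proof}
i) We have $\norm{a'\circ T_\theta}_{C^{j,\alpha}}\le C\norm{a'}_{C^{j,\alpha}}$ for all $a'$, locally uniformly in $\theta$. The Lipschitz bound follows from
\[
a\circ T_{\theta+V}-a\circ T_\theta=\int_0^1(Da\circ T_{\theta+tV})V\,dt .
\]
If $\beta>\alpha$, then $Da$ is locally a $C^{j,\alpha}$ limit of smooth functions. So $\theta\mapsto Da\circ T_\theta$ is a locally uniform limit of locally Lipschitz maps, and is continuous. The same formula now gives continuous differentiability.

ii) Use $H(v')-H(v)=\int_0^1DH(v+t(v'-v))(v'-v)\,dt$ and the fact that superposition with $DH\in C^k$ is locally bounded on $C^{k-1,\alpha}$.
\end{proof}

\subsection{Existence of H\"older material derivatives}

\begin{thm}[H\"older Material Derivatives]\label{thm:holder}
Let $k\ge1$ and $0<\alpha\le\beta<1$. Let $\Omega$ be of class $C^{k,\alpha}$, $f\in C^{k-1,\beta}$ and $g\in C^{k,\beta}$. Then $\theta\mapsto u^\theta$ and $\theta\mapsto w^\theta$ are Lipschitz from a neighborhood of $0\in\Theta$ to $C^{k,\alpha}(\Ob)$. If $\beta>\alpha$, they are continuously Fr\'echet differentiable.
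\end{thm}

\begin{proof}
We have $u_f\in C^{k+1,\beta}$. By \eqref{eq:data} and Lemma~\ref{lem:comp}, the fields $a_\theta\in C^{k,\alpha}(\Ob)$ and $b_\theta\in C^{k-1,\alpha}(\Gamma_N)$ are locally Lipschitz in $\theta$, and $C^1$ if $\beta>\alpha$. By \eqref{eq:w},
\[
u^\theta=R_\theta(-\CC_\theta Da_\theta,0,b_\theta),\qquad w^\theta=u^\theta+a_\theta .
\]
Apply Lemma~\ref{lem:R} with $j=k$.
\end{proof}

The following consequence contains the differentiability theorem of \cite[Sec.~6.3]{Bit}.

\begin{cor}[Velocity Method]\label{cor:speed}
Let $k\ge1$ and $0<\beta<1$. Let $\Omega$ and the compactly supported field $V$ be of class $C^{k,\beta}$, and let $f\in C^{k-1,\beta}$, $g\in C^{k,\beta}$. Let $T_t$ be the flow of $V$ and $u_t$ the state on $T_t(\Omega)$. Then $t\mapsto u_t\circ T_t$ is continuously differentiable in $C^{k,\alpha}(\Ob)$ for every $0<\alpha<\beta$, and its derivative lies in $C^{k,\beta}(\Ob)$.
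\end{cor}

\begin{proof}
By the group property it suffices to consider $t$ near $0$. Gronwall's inequality bounds $T_t-\id$, and hence $V\circ T_t$, in $C^{k,\beta}$. So $t\mapsto T_t-\id$ is Lipschitz in $C^{k,\beta}$ and, by interpolation, $C^1$ in $C^{k,\alpha}$. Theorem~\ref{thm:holder} gives the differentiability. Applied with $\alpha=\beta$, it shows that the difference quotients are bounded in $C^{k,\beta}$, so their limit lies in that space.
\end{proof}

\begin{rem}
The class $C^{k,\alpha}$ in Theorem~\ref{thm:holder} cannot be lowered, either for the deformation or for the domain. If $V$ has compact support in $\Omega$, the material derivative is $Du\,V$. It lies in $C^{k,\alpha}$ only if $V$ does so wherever $Du$ is invertible. If $\Omega$ is $C^1$, $u\in C^{k,\alpha}(\Ob)$ and $Du(x)\ne0$ at some $x\in\Gamma_D$, then $\Gamma_D$ is a regular level set of a component of $u$ near $x$. So it is of class $C^{k,\alpha}$ there.
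\end{rem}

\section{Adjoint Equation and Regularity of the Shape Derivative}

In the rest of the paper we assume
\begin{equation}\tag{H}\label{eq:H}
\Omega\text{ is of class }C^{k,\alpha},\quad k\ge1,\quad 0<\alpha<1,\qquad f,\ g,\ \Fv,\ \Fs\in C^{k+2}.
\end{equation}
In particular $u_f\in C^{k+3}$. No growth conditions are needed.

The Hadamard density in \cite[Ch.~7]{Bit} contains the curvature, the normal derivative of the stress, and the product of the stress with the tangential derivative of the adjoint state. On a $C^{1,\alpha}$ boundary the available regularity does not define these terms. We start instead from a distributed form of the derivative, as in \cite{LS}, and move it to the boundary by the transpose of an extension operator.

\subsection{Passing between volume and surface integrals}

\begin{lem}\label{lem:ext}
There is a linear extension operator $\mathcal H$ that is bounded from $C^{k,\alpha}(\Gamma)$ to $\Theta$ and from $C^{k-1,\alpha}(\Gamma)$ to $X^{k-1}$. Moreover:
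\begin{itemize}
\item[i)] There is a bounded linear map $M\mapsto G_M$ from $C^{k-1,\alpha}(\Gamma)$ to $Y^{k-2}$ such that
\[
\int_\Gamma M:D_\Gamma z\,dS=\int_\Omega G_M:Dz\,dx\qquad\text{for all }z\in C^1(\Ob).
\]
\item[ii)] There is a bounded linear map $(G,e)\mapsto(\Sigma_1,\Sigma_0)$ from $Y^{k-2}\times Y^{k-2}$ to $C^{k-1,\alpha}(\Gamma)\times C^{k-1,\alpha}(\Gamma)$ such that for all $v\in C^{k,\alpha}(\Gamma)$
\[
\int_\Omega G:D\mathcal Hv+e\cdot\mathcal Hv\,dx=\int_\Gamma\Sigma_1:D_\Gamma v+\Sigma_0\cdot v\,dS .
\]
\end{itemize}
\end{lem}

\begin{proof}
Cover $\Gamma$ by finitely many charts $\Psi_i(y,t)=(y,h_i(y)+t)$, up to rigid motions, with $h_i\in C^{k,\alpha}$, $|t|<t_i\le1$, and with $\Omega$ corresponding to $t>0$. Let $(\chi_i)$ be a subordinate partition of unity on $\Gamma$, and put $v_i=(\chi_iv)\circ\Psi_i(\cdot,0)$. Let $\zeta_i(y,t)$ be a smooth cutoff in the chart that equals $1$ near the support of $\chi_i$. With $\varrho\in C_c^\infty(\R^2)$ of integral $1$ define
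\[
\mathcal Hv=\sum_i\Big[\zeta_i(y,t)\int_{\R^2}\varrho(z)\,v_i(y-tz)\,dz\Big]\circ\Psi_i^{-1}.
\]
This extends $v$, and it is bounded from $C^{j,\alpha}(\Gamma)$ to $C^{j,\alpha}(\R^3)$ for $0\le j\le k$. For $t>0$ the integral is $\varrho_t*v_i$, where $\varrho_t=t^{-2}\varrho(\cdot/t)$. The first derivatives of $\varrho_t$ in $y$ and $t$ have integral zero. Hence $|D\mathcal Hv|\le C\norm v_{C^{0,\alpha}}d^{\alpha-1}$, and $\mathcal H$ maps $C^{0,\alpha}(\Gamma)$ to $X^0$.

i) We have
\[
M:D_\Gamma z=\sum_{i,j,l}M_{lj}n_i\,(n_i\partial_j-n_j\partial_i)z_l ,
\]
and each coefficient $a=M_{lj}n_i$ lies in $C^{k-1,\alpha}(\Gamma)$. For smooth $z$ the divergence theorem gives
\[
\int_\Gamma a\,(n_i\partial_j-n_j\partial_i)z_l\,dS=\int_\Omega\partial_i\mathcal Ha\;\partial_jz_l-\partial_j\mathcal Ha\;\partial_iz_l\,dx ,
\]
because the second derivatives of $z$ cancel. The identity extends to $z\in C^1(\Ob)$, and $D\mathcal Ha\in Y^{k-2}$.

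ii) Note that
\[
\partial_{y_l}(\varrho_t*v_i)=\varrho_t*\partial_lv_i,\qquad \partial_t(\varrho_t*v_i)=-\sum_l(z_l\varrho)_t*\partial_lv_i .
\]
By a change of variables and Fubini's theorem, the volume integral is thus a finite sum of terms $\int_{\R^2}\Sigma\,\tilde v\,dy$. Here $\tilde v$ is a component of some $v_i$ or $Dv_i$, and
\[
\Sigma=\int_0^1\tilde\varrho_t*\tilde G(\cdot,t)\,dt ,\qquad\tilde\varrho\in C_c^\infty(\R^2).
\]
The function $\tilde G$ is a linear combination of components of $G\circ\Psi_i$ and $e\circ\Psi_i$ with compactly supported $C^{k-1,\alpha}$ coefficients. So it is bounded in the analogue of $Y^{k-2}$ on the half space. We normalize this bound to $1$.

Let $\Sigma^N$, $N\ge0$, be the part of the integral with $2^{-N-1}<t<2^{-N}$. We claim that
\begin{equation}\label{eq:dyadic}
\norm{\Sigma^N}_\infty+\norm{D^{k-1}\Sigma^N}_\infty+2^{-N}\norm{D^k\Sigma^N}_\infty\le C2^{-N\alpha}.
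\end{equation}
Let $k=1$. The value $\Sigma^N(y)$ involves $\tilde G$ only on a half ball of radius $C2^{-N}$. The integral of $|\tilde G|$ over it is at most $C2^{-N(2+\alpha)}$, by H\"older's inequality and the Morrey bound. Since $|D^l\tilde\varrho_t|\le C2^{N(2+l)}$, we obtain \eqref{eq:dyadic}.

Let $k\ge2$. The bound for $\norm{\Sigma^N}_\infty$ is clear. For $l\in\{k-1,k\}$, put $k-2$ derivatives on $\tilde G$ and the other $l-k+2\ge1$ on the kernel, which then has integral zero. This gives $|D^l(\tilde\varrho_t*\tilde G(\cdot,t))|\le Ct^{\alpha-(l-k+2)}$. Integration in $t$ yields \eqref{eq:dyadic}.

By \eqref{eq:dyadic}, the series $\sum_N\Sigma^N$ converges in $C^{k-1}$, and
\[
|D^{k-1}\Sigma(y)-D^{k-1}\Sigma(y')|\le C\sum_N2^{-N\alpha}\min\{1,2^N|y-y'|\}\le C|y-y'|^\alpha .
\]
Finally, $\tilde v\,dy$ is a linear combination of the components of $v\,dS$ and $D_\Gamma v\,dS$, with $C^{k-1,\alpha}$ coefficients supported in the chart. This proves ii).
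\end{proof}

\subsection{Elimination of the normal derivative}

Let $\tau^\theta=(\CC_\theta Dw^\theta)n$ be the transported traction. By Theorem~\ref{thm:holder} it is a $C^1$ function of $\theta$ with values in $C^{k-1,\alpha}(\Gamma)$. The field $\CC_\theta Dw^\theta$ is continuous on $\Ob$ and weakly divergence free. So the divergence theorem and \eqref{eq:w} give
\begin{equation}\label{eq:green}
B_\theta(w^\theta,z)=\int_\Gamma\tau^\theta\cdot z\,dS\quad\text{for all }z\in W^{1,1}(\Omega),\qquad \tau^\theta=b_\theta\ \text{ on }\Gamma_N .
\end{equation}

As in \cite[Sec.~7.3]{Bit}, we express normal derivatives by tangential derivatives and the traction. We do this before differentiating, and on both parts of the boundary. On $\Gamma$ the matrix $N=Dw^\theta DT^{-1}$ satisfies $N\,D_\Gamma T=D_\Gamma w^\theta$ and $N^\sigma\nu_\theta=\tau^\theta$. The matrix $N_0=D_\Gamma w^\theta(I+D_\Gamma\theta)^{-1}$ also satisfies the first equation. Hence $N-N_0=a\nu_\theta^\top$ for some vector $a$, and the second equation gives
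\[
N=N_0+A(\nu_\theta)^{-1}\big(\tau^\theta-N_0^\sigma\nu_\theta\big)\nu_\theta^\top .
\]
Insert $u^\theta=w^\theta+u_f\circ T$ and $(Du_\theta)\circ T=N+Du_f\circ T$ into \eqref{eq:J}. For small $\theta$ we obtain
\begin{equation}\label{eq:JH}
\mathcal J(\theta)=\int_\Omega H^{vol}(T,DT,w^\theta,Dw^\theta)\,dx+\int_\Gamma H^{sur}(n,T,D_\Gamma\theta,w^\theta,D_\Gamma w^\theta,\tau^\theta)\,dS ,
\end{equation}
where $H^{vol}$ and $H^{sur}$ are fixed $C^{k+2}$ functions on open sets containing the values of their arguments.

\subsection{The surface representation}

\begin{thm}[Regularity of the Shape Derivative]\label{thm:rep}
Assume \eqref{eq:H}. Then $\mathcal J$ is $C^1$ on a neighborhood $U$ of $0\in\Theta$, and there are Lipschitz maps $\Sigma_0,\Sigma_1:U\to C^{k-1,\alpha}(\Gamma)$ such that
\[
\mathcal J'(\theta)V=\int_\Gamma\Sigma_1(\theta):D_\Gamma V+\Sigma_0(\theta)\cdot V\,dS\qquad\text{for all }\theta\in U,\ V\in\Theta .
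\]
\end{thm}

\begin{proof}
A dot denotes the derivative at $\theta$ in the direction $V$. ``Lipschitz'' refers to the dependence on $\theta$ in a sufficiently small neighborhood of $0$.

(Step 1) By \eqref{eq:JH} and Theorem~\ref{thm:holder}, $\mathcal J$ is $C^1$ and
\begin{equation}\label{eq:dJ1}
\mathcal J'(\theta)V=\ell_0(V)+\ell_1(\dot w)+\int_\Gamma H_\tau\cdot\dot\tau\,dS .
\end{equation}
Here $H_\tau=\partial_\tau H^{sur}$, and the functionals $\ell_0,\ell_1$ have the form
\[
\ell_i(z)=\int_\Omega G_i:Dz+e_i\cdot z\,dx+\int_\Gamma M_i:D_\Gamma z+m_i\cdot z\,dS .
\]
All coefficients are first derivatives of $H^{vol}$ or $H^{sur}$, evaluated at the arguments in \eqref{eq:JH}. By Lemma~\ref{lem:comp} ii) they are Lipschitz with values in $C^{k-1,\alpha}$.

(Step 2) Using Lemma~\ref{lem:ext} i) and Lemma~\ref{lem:R} with $j=k-1$, define the \emph{adjoint state}
\[
\mathbf p=\mathcal HH_\tau-R_\theta\big(\CC_\theta D\mathcal HH_\tau+G_1+G_{M_1},\ e_1,\ m_1|_{\Gamma_N}\big).
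\]
It is Lipschitz with values in $X^{k-1}$, and it solves the adjoint equation
\begin{equation}\label{eq:adj}
\mathbf p=H_\tau\ \text{ on }\Gamma_D,\qquad B_\theta(z,\mathbf p)=-\ell_1(z)\quad\text{for all }z\in C^1(\Ob)\text{ with }z|_{\Gamma_D}=0 .
\end{equation}

(Step 3) Differentiate \eqref{eq:green} for fixed $z$, and then put $z=\mathbf p\in W^{1,1}(\Omega)$. We have $\dot w=\dot u+\dot a$, and $\dot u\in C^{k,\alpha}(\Ob)$ vanishes on $\Gamma_D$. So $\dot u$ is admissible in \eqref{eq:adj}, and
\[
\int_\Gamma\dot\tau\cdot\mathbf p\,dS=\int_\Omega(\dot\CC Dw^\theta+\CC_\theta D\dot a):D\mathbf p\,dx-\ell_1(\dot u).
\]
Since $\mathbf p=H_\tau$ on $\Gamma_D$ and $\dot\tau=\dot b$ on $\Gamma_N$, formula \eqref{eq:dJ1} becomes
\begin{equation}\label{eq:dJ2}
\mathcal J'(\theta)V=\ell_0(V)+\ell_1(\dot a)+\int_\Omega(\dot\CC Dw^\theta+\CC_\theta D\dot a):D\mathbf p\,dx+\int_{\Gamma_N}(H_\tau-\mathbf p)\cdot\dot b\,dS .
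\end{equation}

(Step 4) In $\Omega$, the quantities $\dot a=-(Du_f\circ T)V$, $D\dot a$ and $\dot\CC$ are pointwise linear in $(V,DV)$. On $\Gamma$, the quantities $D_\Gamma\dot a$ and $\dot b$ are pointwise linear in $(V,D_\Gamma V)$. Their coefficients are Lipschitz with values in $C^{k-1,\alpha}$, by Lemma~\ref{lem:comp} and because $D^2u_f,Dg\in C^{k+1}$. By Step 2, $D\mathbf p\in Y^{k-2}$ and $\mathbf p|_\Gamma\in C^{k-1,\alpha}(\Gamma)$ are Lipschitz as well. Thus \eqref{eq:dJ2} reads
\[
\mathcal J'(\theta)V=\int_\Omega G:DV+e\cdot V\,dx+\int_\Gamma M:D_\Gamma V+\tilde m\cdot V\,dS ,
\]
with Lipschitz coefficients $G,e\in Y^{k-2}$ and $M,\tilde m\in C^{k-1,\alpha}(\Gamma)$.

A bounded $C^1$ domain is determined by its boundary, so $\mathcal J(\theta)$ depends only on $\theta|_\Gamma$. We may therefore replace $V$ by $\mathcal H(V|_\Gamma)$ in the last formula. Lemma~\ref{lem:ext} ii) then turns the volume integral into a surface integral of the required form. It does so by a bounded linear map that is independent of $\theta$, so the Lipschitz dependence is preserved.
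\end{proof}

\section{Shape Flows}

\subsection{The descent direction}

Write $s=k+\alpha$ and $C^s=C^{k,\alpha}$.

\begin{defn}
Let $\mathcal E^s$ be the set of all $\Phi\in C^s(\Gamma,\R^3)$ that are restrictions of $C^1$ diffeomorphisms of $\R^3$. For $\Phi\in\mathcal E^s$ let $\Omega_\Phi$ be the bounded $C^s$ domain with boundary $\Phi(\Gamma)$, clamped on $\Phi(\Gamma_D)$.
\end{defn}

Let $\Phi_0\in\mathcal E^s$, and let $\mathcal H$ be the extension operator of $\Phi_0(\Gamma)$. Every $\Phi\in C^s(\Gamma)$ can be written as
\begin{equation}\label{eq:chart}
\Phi=(\id+\theta)\circ\Phi_0,\qquad\theta=\mathcal H(\Phi\circ\Phi_0^{-1}-\id)\in\Theta ,
\end{equation}
and $\theta$ is a bounded affine function of $\Phi$. In particular $\mathcal E^s$ is open in $C^s(\Gamma)$.

Fix $c>0$. Following the proposal in \cite[Sec.~8.2]{Bit}, let $W=W(\Omega_\Phi)\in H^1(\Phi(\Gamma))$ vanish on $\Phi(\Gamma_D)$ and satisfy
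\begin{equation}\label{eq:W}
\int_{\Phi(\Gamma_N)}W\cdot V+c\,D_{\Phi(\Gamma)}W:D_{\Phi(\Gamma)}V\,dS=dJ(\Omega_\Phi)[V]
\end{equation}
for all $V\in C_c^\infty(\R^3\setminus\Phi(\Gamma_D))$. The restrictions of these fields are dense in $H^1(\Phi(\Gamma_N))$. By Theorem~\ref{thm:rep} on $\Omega_\Phi$ and the Riesz theorem, $W$ exists and is unique. It does not depend on the choice of $s$. Put $\mathcal W(\Phi)=W(\Omega_\Phi)\circ\Phi$.

\begin{prop}\label{prop:W}
Assume \eqref{eq:H}. Then $\mathcal W$ maps $\mathcal E^s$ into $C^s(\Gamma)$ and is locally Lipschitz.
\end{prop}

\begin{proof}
By \eqref{eq:chart}, with $\Omega_{\Phi_0}$ as reference domain, it suffices to consider $\Phi=T_\theta|_\Gamma$ for small $\theta\in\Theta$. We have $dJ(\Omega_\theta)[V]=\mathcal J'(\theta)(V\circ T)$. Let $\mathfrak g_\theta=(D_\Gamma T)^\top D_\Gamma T+nn^\top$. By Theorem~\ref{thm:rep}, the pull-back of \eqref{eq:W} is
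\begin{equation}\label{eq:Wpull}
\int_{\Gamma_N}\omega_\theta\big(\mathcal W\cdot v+c\,(D_\Gamma\mathcal W\,\mathfrak g_\theta^{-1}):D_\Gamma v\big)\,dS
=\int_{\Gamma_N}\Sigma_1(\theta):D_\Gamma v+\Sigma_0(\theta)\cdot v\,dS
\end{equation}
for all $v\in H^1(\Gamma_N)$.

Let $L$ be the solution operator of this problem with $\theta=0$ on the left and arbitrary densities on the right. In charts, each component solves a scalar elliptic equation in divergence form with $C^{k-1,\alpha}$ coefficients. The surface $\Gamma_N$ has no boundary. So interior Schauder estimates for such equations \cite[Ch.~5]{GM} show that $L$ is bounded from $C^{k-1,\alpha}\times C^{k-1,\alpha}$ to $C^{k,\alpha}(\Gamma_N)$. Equation \eqref{eq:Wpull} is equivalent to
\[
\mathcal W=L\big(\Sigma_1(\theta),\Sigma_0(\theta)\big)+L\big(c\,D_\Gamma\mathcal W\,(I-\omega_\theta\mathfrak g_\theta^{-1}),\ (1-\omega_\theta)\mathcal W\big).
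\]
The coefficients $I-\omega_\theta\mathfrak g_\theta^{-1}$ and $1-\omega_\theta$ are analytic in $\theta$ with values in $C^{k-1,\alpha}$, and they vanish at $\theta=0$. A Neumann series gives a solution in $C^{k,\alpha}$ that is Lipschitz in $\theta$. By uniqueness in $H^1$ it is $\mathcal W$.
\end{proof}

\subsection{Existence, regularity and continuation}

\begin{thm}[Existence of Descent Flows]\label{thm:flow}
Assume \eqref{eq:H} and let $s=k+\alpha$.
\begin{itemize}
\item[i)] The problem
\begin{equation}\label{eq:flow}
\frac d{dt}\Phi_t=-W(\Omega_{\Phi_t})\circ\Phi_t,\qquad\Phi_0=\id_\Gamma ,
\end{equation}
has a unique maximal solution $\Phi\in C^1((t_-,t_+),\mathcal E^s)$, where $t_-<0<t_+$. All domains $\Omega_{\Phi_t}$ are of class $C^{k,\alpha}$, and
\[
\frac d{dt}J(\Omega_{\Phi_t})=-\int_{\Phi_t(\Gamma_N)}|W|^2+c\,|D_{\Phi_t(\Gamma)}W|^2\,dS .
\]
\item[ii)] For every non-integer $s'\in(1,s)$, the maximal solution in $\mathcal E^{s'}$ is the same, with the same interval of existence.
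\item[iii)] If $t_+<\infty$, then for every $\beta\in(0,1)$ with $1+\beta\le s$,
\[
\norm{\Phi_t}_{C^{1,\beta}(\Gamma)}+\Lip(\Phi_t^{-1})\to\infty\qquad\text{as }t\uparrow t_+ ,
\]
where the Lipschitz constant refers to the distance in $\R^3$.
\end{itemize}
\end{thm}

\begin{proof}
i) Apply Proposition~\ref{prop:W} and the Picard--Lindel\"of theorem. The identity follows from Theorem~\ref{thm:rep}, the chain rule, and \eqref{eq:Wpull} with $v=\mathcal W$.

ii) We use a fractional version of the invariance argument of Ebin and Marsden \cite{EM}. Proceeding in finitely many steps, we may assume $\delta=s-s'<1$. Give $\Gamma$ a smooth structure compatible with its $C^s$ structure. Choose finitely many smooth vector fields on $\Gamma$ that, near each point, include the coordinate fields of some chart. Let $\eta^i_h$ be their flows. For each fixed $h_0\in(0,1]$ and all $v\in C^{s'}(\Gamma)$,
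\begin{equation}\label{eq:norm}
\norm v_{C^s}\simeq\norm v_{C^{s'}}+\max_i\sup_{0<|h|\le h_0}|h|^{-\delta}\norm{v\circ\eta^i_h-v}_{C^{s'}} .
\end{equation}
Indeed, $v\circ\eta_h^i-v$ is bounded by $C\norm v_{C^s}$ in $C^s$ and by $C|h|\norm v_{C^s}$ in $C^{s-1}$, so interpolation bounds the right-hand side. Conversely, suppose that the right-hand side is finite, and localize $v$ to a chart. Its differences of order $k+2$ with step $h$ in each coordinate direction are then $O(|h|^{s'+\delta})$. This characterizes $C^s$ for non-integer $s$ \cite[Sec.~2.5.13]{Tri}.

Now let $\Phi_t$ be the maximal solution in $\mathcal E^{s'}$, which exists by i). Let $I\ni0$ be a compact subinterval of its interval of existence. Write $\eta_h=\eta_h^i$. Since the inclusion $\id_\Gamma$ is of class $C^s$, \eqref{eq:norm} gives $\norm{\eta_h-\id_\Gamma}_{C^{s'}}\le C|h|^\delta$. For small $h$ we thus have $\eta_h\in\mathcal E^{s'}$, and hence $\Phi_t\circ\eta_h\in\mathcal E^{s'}$.

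The maps $\Phi_t\circ\eta_h$ and $\Phi_t$ describe the same domain with the same clamped part. Therefore $\mathcal W(\Phi_t\circ\eta_h)=\mathcal W(\Phi_t)\circ\eta_h$, and $\Phi_t\circ\eta_h$ solves the differential equation with initial value $\eta_h$. The map $\mathcal W$ is Lipschitz in $C^{s'}$ on a neighborhood of the compact set $\{\Phi_t:t\in I\}$. For small $h$, Gronwall's inequality shows that $\Phi_t\circ\eta_h$ stays in this neighborhood and that
\[
\norm{\mathcal W(\Phi_t)\circ\eta_h-\mathcal W(\Phi_t)}_{C^{s'}}\le C\norm{\Phi_t\circ\eta_h-\Phi_t}_{C^{s'}}\le C'|h|^\delta\qquad(t\in I).
\]
By \eqref{eq:norm}, $\mathcal W(\Phi_t)$ is bounded in $C^s$ on $I$. Integrating \eqref{eq:flow}, we see that $t\mapsto\Phi_t$ is Lipschitz with values in $\mathcal E^{s'}\cap C^s=\mathcal E^s$. By Proposition~\ref{prop:W}, $t\mapsto\mathcal W(\Phi_t)$ is then continuous in $C^s$. So $\Phi_t$ solves \eqref{eq:flow} in $\mathcal E^s$ on $I$. The converse inclusion of the intervals is clear.

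iii) Suppose that the quantity stays bounded along some sequence $t_j\uparrow t_+$. Put $s'=1+\beta/2$. A subsequence of $\Phi_{t_j}$ converges in $C^{s'}$ to a bi-Lipschitz map $\Phi_*$, which is therefore a $C^{s'}$ embedding. The formula for $\mathcal H$ defines an extension operator on any compact embedded $C^{s'}$ surface. As in \eqref{eq:chart} we get $\Phi_{t_j}=(\id+\theta_j)\circ\Phi_*$ with $\theta_j\to0$ in $C^{s'}(\R^3)$. For large $j$ this gives $\Phi_*=(\id+\theta_j)^{-1}\circ\Phi_{t_j}\in\mathcal E^{s'}$.

Solutions in $\mathcal E^{s'}$ that start near $\Phi_*$ exist for a uniform time. Starting at $\Phi_{t_j}$ for large $j$, we continue the solution beyond $t_+$. This contradicts ii).
\end{proof}

\begin{cor}
Let $k\ge1$, let $\Omega$ be of class $C^{k,\alpha}$, and let $f,g\in C^{k+2}$. Theorem~\ref{thm:flow} applies to $J^{\rm cer}$ if $m>k+2$, and to $J^{\rm lcf}$ if $m/|\mathsf b|>k+2$.
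\end{cor}

\begin{proof}
By Lemma~\ref{lem:F}, assumption \eqref{eq:H} holds.
\end{proof}

\begin{rem}
Suppose that loads and integrands are smooth. By part ii), a smooth initial shape stays smooth as long as the flow exists in any class $C^{1,\beta}$. The flow does not gain regularity either. Indeed, part ii) applies to the solution $t\mapsto\Phi_{t_0+t}\circ\Phi_{t_0}^{-1}$ that starts from $\Omega_{\Phi_{t_0}}$, and at $t=-t_0$ this solution returns to $\Omega$.
\end{rem}

\section{Conclusions and Perspective on Further Research}

Shape calculus for stress functionals does not require a boundary with curvature. Under the stated assumptions on loads and integrands, a $C^1$ boundary suffices for Fr\'echet derivatives with respect to Lipschitz deformations. A $C^{1,\alpha}$ boundary, with any $\alpha>0$, suffices for a descent flow that keeps the regularity of the shape.

Two restrictions remain. First, the clamped and the loaded boundary must not meet, because the stress is in general singular at such a junction. Second, Theorem~\ref{thm:flow} gives a criterion for continuation, but neither global existence nor convergence to an optimal shape. For these one would have to prevent self-contact and concentration of the surface, for instance by a geometric constraint.

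\end{document}
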